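# Read-Back Rounds and the Optimal Error of Low-Rank Computation on Few Linearly Connected Memristor Crossbars

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank factorization reduces the error that write noise causes in vector–matrix multiplication (VMM) on memristor crossbars. We determine how far this reduction can go when programming takes $T$ rounds and the stored values are read back after each round. The model has a fixed number of crossbars of size at most $n\times n$, joined by arbitrary ideal linear circuitry, including feedback. Each crossbar is written as a whole, with Gaussian noise, under a total magnitude constraint. Fix $T$ and a signal-to-noise ratio of at least one, and allow at least $2T$ crossbars. For every list of singular values $\sigma_i$, the optimal mean squared error, in the worst case over singular vectors, has order
$$n^{-T}\Big(\sum_i\sigma_i^{2/(T+1)}\Big)^{T+1}$$
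as $n\to\infty$. Residual programming of the two singular-vector matrices attains this order. Our main result is the matching lower bound, which covers every such network and every adaptive programming rule.

## 1. Introduction

A memristor crossbar stores a matrix as conductances and multiplies it by a vector of voltages in one analog operation. This avoids moving the matrix between memory and processor. The stored conductances, however, differ from their targets, and the differences enter every subsequent product.

Lu, Frey, Draper and Zhu [1] used low rank to reduce this error. They factor a truncated singular value decomposition (SVD) into two thin matrices and average several noisy copies of each. Consider $n\times n$ matrices of rank $r=\Theta(n^\alpha)$ with singular values $\lambda/i$, where $\lambda=\Theta(n)$. For these, they report error $\max\{\mathcal O(n^{3/2}),\mathcal O(n^{2-\alpha})\}$, against $\Theta(n^2)$ for a single crossbar. Their sequel [2] adds adjustable conductance scaling and optimizes power consumption within the same architecture.

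Another way to gain accuracy is to measure the write error and store its negative in a further array. Such residual programming appears in Le Gallo et al. [3] and was demonstrated at high precision by Song et al. [4]. It parallels the Schalkwijk–Kailath feedback scheme [5]. Weight splitting [6], remapping [7] and analog feedback loops [8] enlarge the design space further.

These works analyze particular designs. The closest lower bound we know is the nuclear-norm bound of Sao et al. [9], which concerns dithered quantization of two-factor products. It does not address deeper networks or adaptive programming. Counting bits does not settle the question either, since $n^2$ noisy cells can describe a rank-$r$ matrix to an accuracy exponentially small in $n/r$.

We determine the optimal error order for networks of a fixed number of crossbars, assuming linear read-out, Gaussian write noise and whole-crossbar writes. With $T$ programming rounds and at least $2T$ crossbars, it is governed by the Schatten quasi-norm of index $2/(T+1)$. For the matrices above, at a fixed signal-to-noise ratio, the optimum is
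$$\Theta(n\ln^2 n)\quad(T=1),\qquad\qquad \Theta\big(n^{1-(T-1)(1-\alpha)}\big)\quad(T\ge2).$$
Thus one read-back lowers the optimal error to $\Theta(r)$, and each later one divides it by a factor of order $n/r$. Depth and feedback cannot improve these orders. Neither can $n^{1+\alpha'}$ bits of exact digital calibration, for any fixed $\alpha'<\alpha$.

The upper bound combines the ideas of [1–4]. The new part is the lower bound. Its difficulty is that crossbars written later can steer signals around the measured noise of those written earlier.

## 2. System Model

### 2.1. VMM on a linear crossbar network

The goal is to compute $\mathbf c=\mathbf b\mathbf A$, where $\mathbf b\in\mathbb R^{1\times n}$ and $\mathbf A\in\mathbb R^{n\times n}$. The hardware is designed for the class $\mathcal A$ of all matrices with given nonzero singular values $\sigma_1\ge\dots\ge\sigma_r$.

There are $J$ crossbars, holding real matrices $\mathbf W_1,\dots,\mathbf W_J$ of size at most $n\times n$. We work with signed coefficients, as provided by differential pairs. Adding unconnected lines makes every size $n\times n$. Let $\mathbf W=\mathsf{diag}(\mathbf W_1,\dots,\mathbf W_J)$. The wordline signals $\mathbf x$, bitline signals $\mathbf y$ and output $\mathbf c'$ satisfy
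$$\mathbf y=\mathbf x\mathbf W,\qquad \mathbf x=\mathbf b\mathbf C_1+\mathbf y\mathbf C_2,\qquad \mathbf c'=\mathbf b\mathbf C_0+\mathbf y\mathbf C_3 .$$
The *wiring* $(\mathbf C_0,\dots,\mathbf C_3)$ consists of arbitrary exact real matrices. Hence $\mathbf c'=\mathbf b\mathbf F(\mathbf W)$, where
$$\mathbf F(\mathbf W)=\mathbf C_0+\mathbf C_1(\mathbf I-\mathbf W\mathbf C_2)^{-1}\mathbf W\mathbf C_3 .\tag{1}$$

This includes cascades, parallel branches, bypasses and feedback loops. The architecture of [1] has $J=2$, because all copies of one factor fit into one crossbar.

### 2.2. Noisy programming with read-back

Programming takes $T$ rounds. In each round, the programmer selects some crossbars and a target $\mathbf G_j$ for each. A selected crossbar takes the value $\mathbf G_j+\mathbf E$, where $\mathbf E$ has fresh independent $\mathcal N(0,\sigma_e^2)$ entries. All values are then read exactly.

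Selections and targets may be arbitrary measurable functions of $\mathbf A$ and the earlier readings. Every crossbar is written at least once and may be rewritten. The case $T=1$ is programming without read-back.

Following [1], the current targets must satisfy
$$\sum_j\|\mathbf G_j\|_{\mathsf F}^2\le\rho n^2\tag{2}$$
after every round. We call $\gamma=\rho/\sigma_e^2$ the signal-to-noise ratio and assume $1\le\gamma\le n$.

We also allow $h\ge0$ *calibration bits*. After the last reading, the programmer may choose the wiring from a fixed list of at most $2^h$ options. This covers digitally set line gains, line permutations and digitally stored correction matrices.

The input is independent of the noise and has mean zero and covariance $\sigma_b^2\mathbf I$. The inverse in (1) exists almost surely, since its determinant is a nonzero polynomial in $\mathbf W$. The error of a scheme is
$$\mathcal E=\sup_{\mathbf A\in\mathcal A}\mathbb E\|\mathbf c'-\mathbf c\|^2=\sigma_b^2\sup_{\mathbf A\in\mathcal A}\mathbb E\|\mathbf F(\mathbf W)-\mathbf A\|_{\mathsf F}^2 .$$

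The model excludes nonlinear read-out, such as the decoding in [10]. It also excludes schedules that write arbitrary subsets of cells. A rectangular block that is written on its own counts as a separate crossbar.

We write $s_i(\mathbf M)$ for the decreasingly ordered singular values of $\mathbf M$, and $\|\mathbf M\|=s_1(\mathbf M)$. For $q>0$, define
$$\|\mathbf M\|_{q,D}=\Big(\sum_{i>D}s_i(\mathbf M)^q\Big)^{1/q},\qquad \|\mathbf M\|_q=\|\mathbf M\|_{q,0}.$$

## 3. Proposed Multi-Round Computation Scheme

### 3.1. Rank-$k$ approximation and magnitude allocation

Write $\mathbf A=\sum_i\sigma_iu_iv_i^\top$. Choose a rank $k\le r$ and numbers $t_1,\dots,t_k>0$ with $\sum_i t_i\le\gamma n/(4T)$. Our bound uses
$$t_i=\frac{\gamma n}{4T}\,\frac{\sigma_i^{q}}{\|\mathbf A\|_q^q},\qquad q=\frac2{T+1},\qquad k=\#\{i\le r:t_i\ge1\}.\tag{3}$$

### 3.2. Serial two-step computation with residual programming

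The vectors $u_1,\dots,u_k$ are stored on $T$ crossbars of size $n\times k$. Crossbar $\tau$ is written in round $\tau$, and $e_i^{(\tau)}$ denotes the write error in its column $i$. Call this error *large* if $\|e_i^{(\tau)}\|^2>2n\sigma_e^2$.

The target for column $i$ is $\sigma_e\sqrt{nt_i}\,u_i$ in round 1. In round $\tau>1$ it is $-\sqrt{t_i}\,e_i^{(\tau-1)}$, or zero if that error is large. The wiring multiplies bitline $i$ of crossbar $\tau$ by $t_i^{-\tau/2}/(\sigma_e\sqrt n)$ and sums over $\tau$. The effective column telescopes to $u_i+\delta_i$, where
$$\delta_i=\frac1{\sigma_e\sqrt n}\Big(t_i^{-T/2}e_i^{(T)}+\sum_{\tau<T}t_i^{-\tau/2}e_i^{(\tau)}\,\mathbf 1\{e_i^{(\tau)}\text{ is large}\}\Big).\tag{4}$$

The $i$th output of this step is multiplied by $\sigma_i$ and passed to the second step. That step stores the rows $v_i^\top$ in the same way, during the same rounds, with errors $\delta_i'$.

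The scheme has $J=2T$ and $h=0$. Each target has squared norm at most $2n\sigma_e^2\sum_it_i\le\rho n^2/(2T)$, so (2) holds.

## 4. General Error Analysis

### 4.1. Error analysis for the proposed scheme

**Theorem 1.** *Let $\pi_n=\Pr[\chi^2_{n+2}>2n]$ and $\varepsilon_i=t_i^{-T}+\pi_n\sum_{1\le\tau<T}t_i^{-\tau}$. The scheme of Section 3 has error*
$$\mathcal E=\sigma_b^2\Big(\sum_{i>k}\sigma_i^2+\sum_{i\le k}\sigma_i^2(2\varepsilon_i+\varepsilon_i^2)\Big).\tag{5}$$
*With the choice (3), for fixed $T$, $1\le\gamma\le n$ and sufficiently large $n$,*
$$\mathcal E\le4\sigma_b^2\Big(\frac{4T}{\gamma n}\Big)^T\|\mathbf A\|_{2/(T+1)}^2 .\tag{6}$$

*Proof.* The vectors $\delta_i,\delta_i'$ are independent and have mean zero. Since $\mathbb E[\chi_n^2\mathbf 1\{\chi_n^2>2n\}]=n\pi_n$, equation (4) gives $\mathbb E\|\delta_i\|^2=\mathbb E\|\delta_i'\|^2=\varepsilon_i$. We have
$$\mathbf F-\mathbf A=\sum_{i\le k}\sigma_i\big(\delta_iv_i^\top+u_i\delta_i'^\top+\delta_i\delta_i'^\top\big)-\sum_{i>k}\sigma_iu_iv_i^\top .$$
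All cross terms in the squared norm have mean zero, which proves (5).

Under (3), $t_i\le n^2$, while $\pi_n=e^{-\Omega(n)}$. For large $n$, each retained component therefore contributes at most $4\sigma_i^2t_i^{-T}$. A discarded component has $t_i<1$ and obeys the same bound. Summing and using $2-qT=q$ gives (6). ∎

The scheme uses $2Tnk$ memristors. To respect the budget of $n^2$ memristors in [1], cap $k$ at $\lfloor n/(2T)\rfloor$. If the cap is active, the truncation term satisfies
$$\sum_{i>k}\sigma_i^2\le\sigma_{k+1}^{qT}\|\mathbf A\|_q^q\le(k+1)^{-T}\|\mathbf A\|_q^2\le(2T/n)^T\|\mathbf A\|_q^2 .\tag{7}$$
For fixed $\gamma$, this does not change the order of (6).

### 4.2. Two lemmas on Gaussian write noise

We use the following standard facts. Here "measure" means standard Gaussian measure.

- **(G1)** If a set has measure at least $1/2$, the points at Euclidean distance more than $u$ from it have measure at most $e^{-u^2/2}$ [11].
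- **(G2)** For $a\ge b$, the singular values of a standard Gaussian $a\times b$ matrix lie within $\sqrt b+u$ of $\sqrt a$ with probability at least $1-2e^{-u^2/2}$ [12, Thm. II.13].
- **(G3)** For a nonzero polynomial $f$ of degree at most $\ell$, the set $\{|f|\le u\|f\|_{L^2}\}$ has measure at most $C\ell u^{1/\ell}$, where $C$ is absolute [13, Thm. 8].

Fix integers $1\le g\le n/4$ and $0\le d\le g$, and put
$$\theta=\frac g{50n},\qquad\kappa=\frac{\theta^5}3,\qquad p=\exp\Big(-\frac{(d+1)g^2}{500n}\Big).\tag{8}$$
For an $n\times n$ matrix $\mathbf Z$, let $\bar{\mathbf Z}=\mathbf Z/\sqrt n$. The first lemma says that the graph of a Gaussian matrix stays away from any fixed subspace of sufficiently small dimension.

**Lemma 2.** *Let $\mathcal W\subset\mathbb R^{2n}$ be a subspace of dimension at most $n-g$. Outside a set of measure at most $p$, every $\mathbf Z$ with $\|\bar{\mathbf Z}\|\le3$ satisfies*
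$$\operatorname{dist}\big((\bar{\mathbf Z}x,x),\mathcal W\big)\ge\theta\|x\|$$
*for all $x$ in some subspace of $\mathbb R^n$ of codimension at most $d$.*

*Proof.* Let $\mathcal W_0=\{y:(y,0)\in\mathcal W\}$. Let $\mathcal W_1$, of dimension $n_1$, be the projection of $\mathcal W$ onto its second half. If $n_1=0$, the claim is immediate.

Otherwise, since $\dim\mathcal W_0+n_1\le n-g$, we can choose an orthogonal projector $\mathbf P$ onto an $(n_1+g)$-dimensional subspace of $\mathcal W_0^\perp$. For $(y,x)\in\mathcal W$, the vector $\mathbf Py$ is a fixed linear function of $x$. In orthonormal coordinates,
$$\sqrt n\,\mathbf P(y-\bar{\mathbf Z}x)=\mathbf Bx,$$
where $\mathbf B$ is an $(n_1+g)\times n_1$ standard Gaussian matrix plus a fixed matrix.

We bound $s_{\min}(\mathbf B)$ by the random-vector argument of smoothed analysis [14, 15]. For a unit vector $w$, the number $(w^\top(\mathbf B^\top\mathbf B)^{-1}w)^{-1/2}$ is the distance from $\mathbf Bw$ to $\mathbf B(w^\perp)$. Given the restriction of $\mathbf B$ to $w^\perp$, this is the norm of a shifted standard Gaussian vector in dimension $g+1$. It stochastically dominates $\chi_{g+1}$. Also,
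$$\mathbb E\chi_{g+1}^{-g}=1/m_g,\qquad m_g:=\mathbb E|\mathcal N(0,1)|^g\ge(g/e)^{g/2}.$$

Now take $w$ standard Gaussian in $\mathbb R^{n_1}$, independent of $\mathbf B$. Keeping only its component along the last right singular vector of $\mathbf B$ gives
$$m_g\,\mathbb E\,s_{\min}(\mathbf B)^{-g}\le\mathbb E\big(w^\top(\mathbf B^\top\mathbf B)^{-1}w\big)^{g/2}\le\frac{\mathbb E\|w\|^g}{m_g}\le\frac{(n_1+g)^{g/2}}{m_g}.$$
By Markov's inequality, $s_{\min}(\mathbf B)\ge\beta:=g/(e^2\sqrt n)$ with probability at least $1-e^{-g}>1/2$.

A matrix with $d+1$ singular values below $\beta/2$ has Frobenius distance more than $\sqrt{d+1}\,\beta/2$ from this event. By (G1), such matrices occur with probability at most $e^{-(d+1)\beta^2/8}\le p$. In all other cases, $\mathcal W$ has a subspace $\mathcal W^*$ of codimension at most $d$ on which
$$\|y-\bar{\mathbf Z}x\|\ge\frac g{2e^2n}\|x\|.$$

For any $x$, let $(y_0,x_0)\in\mathcal W^*$ be nearest to $(\bar{\mathbf Z}x,x)$, at distance $\Delta$. Since $\|\bar{\mathbf Z}\|\le3$, we have $\|y_0-\bar{\mathbf Z}x_0\|\le\sqrt{10}\,\Delta$. Thus
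$$\|x\|\le\|x_0\|+\Delta\le\big(2e^2\sqrt{10}\,n/g+1\big)\Delta\le\Delta/\theta .$$
Finally, require $(\bar{\mathbf Z}x,x)$ to be orthogonal to $\mathcal W\cap(\mathcal W^*)^\perp$. This imposes at most $d$ linear conditions and makes its distances to $\mathcal W$ and $\mathcal W^*$ equal. ∎

The next lemma handles adaptivity. The matrices on both sides of the noise may depend arbitrarily on the noise, yet they cannot hide the difference between every two realizations.

**Lemma 3.** *Let $\Omega\subset\{\mathbf Z:\|\bar{\mathbf Z}\|\le3\}$ have measure greater than $2p$. To each $\mathbf Z\in\Omega$, assign measurably a $4g\times n$ matrix $\mathbf Q(\mathbf Z)$ with orthonormal rows and an $n\times n$ matrix $\mathbf Y(\mathbf Z)$. Let $0<q\le2$, and let $D\ge0$ and $D'\ge d+D/\kappa$ be integers. Then some $\mathbf Z,\mathbf Z'\in\Omega$ satisfy*
$$\big\|\mathbf Q(\mathbf Z)(\mathbf Z-\mathbf Z')\mathbf Y(\mathbf Z')\big\|_{q,D}\ge\kappa^{1/q}\sqrt n\,\|\mathbf Y(\mathbf Z')\|_{q,D'} .$$

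*Proof.* Expectations are over a Gaussian $\mathbf Z$ conditioned on $\Omega$. Define
$$\mathbf H=\mathbf Q(\mathbf Z)\,[\,\mathbf I,\ -\bar{\mathbf Z}\,],\qquad\mathbf S=\mathbb E\,\mathbf H^\top\mathbf H .$$
Let $\mathcal W$ be the span of the eigenvectors of $\mathbf S$ with eigenvalues below $12\theta^3$, and let $\mathbf P_{\mathcal W}$ be its orthogonal projector. We claim that $\dim\mathcal W\le n-g$.

If not, there is an orthogonal decomposition $\mathcal W^\perp=\mathcal W'\oplus\mathcal W''$ with $\dim\mathcal W'\le n-g$ and $\dim\mathcal W''\le2g$. The vectors
$$\mathbf H^\top v=(\mathbf Q^\top v,\,-\bar{\mathbf Z}^\top\mathbf Q^\top v),\qquad v\in\mathbb R^{4g},$$
lie in the graph of $-\bar{\mathbf Z}^\top$. Apply Lemma 2 to $-\mathbf Z^\top$ and $\mathcal W'$, with the two halves of $\mathbb R^{2n}$ exchanged. With conditional probability above $1/2$, we obtain $\operatorname{dist}(\mathbf H^\top v,\mathcal W')\ge\theta\|v\|$ on a subspace of codimension at most $d$.

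Requiring also $\mathbf H^\top v\perp\mathcal W''$ leaves dimension at least $4g-d-2g\ge g$. On that subspace, the distance equals $\|\mathbf P_{\mathcal W}\mathbf H^\top v\|$. Hence
$$\mathsf{Tr}(\mathbf P_{\mathcal W}\mathbf S)\ge g\theta^2/2=25n\theta^3 .$$
By the definition of $\mathcal W$, this trace is at most $24n\theta^3$. The contradiction proves the claim.

We can therefore choose $\mathbf Z'\in\Omega$ satisfying Lemma 2 for $\mathcal W$. Put
$$\mathbf M=\mathbf Q(\mathbf Z)(\mathbf Z-\mathbf Z')/(6\sqrt n),$$
so that $\|\mathbf M\|\le1$. For $x$ in the subspace supplied by the lemma and $\xi=(\bar{\mathbf Z}'x,x)$,
$$\mathbb E\|\mathbf Mx\|^2=\frac{\xi^\top\mathbf S\xi}{36}\ge\frac{\theta^3}3\operatorname{dist}(\xi,\mathcal W)^2\ge\kappa\|x\|^2 .$$
Thus $\mathbb E\,\mathbf M^\top\mathbf M$ has at least $n-d$ eigenvalues that are at least $\kappa$.

Write $\mathbf Y=\mathbf Y(\mathbf Z')$. We may assume $D'<n$. Form $\tilde{\mathbf Y}$ by lowering the first $D'$ singular values of $\mathbf Y$ to $s:=s_{D'+1}(\mathbf Y)$, and put $\mathbf R=\tilde{\mathbf Y}\tilde{\mathbf Y}^\top$.

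The function $z\mapsto z^{q/2}$ is concave and vanishes at zero. For every unit vector $u$, Jensen's inequality and $\|\mathbf M^\top u\|\le1$ give
$$(u^\top\mathbf M\mathbf R\mathbf M^\top u)^{q/2}\ge u^\top\mathbf M\mathbf R^{q/2}\mathbf M^\top u .$$
Sum over an eigenbasis of $\mathbf M\mathbf R\mathbf M^\top$ and take expectations:
$$\mathbb E\|\mathbf M\tilde{\mathbf Y}\|_q^q\ge\mathsf{Tr}\big(\mathbb E[\mathbf M^\top\mathbf M]\,\mathbf R^{q/2}\big)\ge\kappa\sum_{i>d}s_i(\tilde{\mathbf Y})^q\ge Ds^q+\kappa\|\mathbf Y\|_{q,D'}^q .$$
Choose $\mathbf Z\in\Omega$ attaining at least this value. Every singular value of $\mathbf M\tilde{\mathbf Y}$ is at most $s$, so deleting the first $D$ costs at most $Ds^q$. Since $s_i(\mathbf M\mathbf Y)\ge s_i(\mathbf M\tilde{\mathbf Y})$, the lemma follows. ∎

### 4.3. Error analysis for arbitrary linear networks

**Theorem 4.** *For every $T$ there are positive constants $c_T,C_T,n_T$ with the following property. Let $n\ge n_T$, $J\le n^{1/4}$ and $1\le\gamma\le n$. For every list of singular values, every scheme of Section 2 with $J$ crossbars, $T$ rounds and $h$ calibration bits satisfies*
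$$\mathcal E\ge\frac{c_T\,\sigma_b^2}{J^{9T^2}(\gamma n)^T}\Big(\sum_{i>D}\sigma_i^{2/(T+1)}\Big)^{T+1},\qquad D=\Big\lfloor\frac{C_TJ^{9T}h}n\Big\rfloor .\tag{9}$$

For $h=0$ and fixed $J\ge2T$, this matches (6) up to a factor depending only on $J$ and $T$.

The proof assigns a sensitivity to each crossbar. The noise of a sensitive crossbar must be corrected by later ones, which limits how quickly sensitivities can fall from round to round. Some crossbar must also be sensitive enough to produce different target matrices.

*Proof.* Rescale so that $\sigma_e=1$. Set
$$g=\Big\lfloor\frac n{32J}\Big\rfloor,\qquad d=\Big\lfloor\frac{1000nh}{g^2}\Big\rfloor,\qquad\Gamma=\sqrt{\gamma n},$$
and define $\theta,\kappa,p$ by (8). For $0\le\tau\le T$, let
$$q_\tau=\frac2{T+1-\tau},\qquad d_\tau=d+\lceil J/\kappa\rceil d_{\tau+1},\qquad d_{T+1}=0 .$$
Since $g\ge n/(64J)$ and $1/\kappa=\mathcal O(J^5)$, a suitable $C_T$ ensures $D\ge64Jd_0$. We may assume $D<n$, as otherwise (9) is trivial. Then $d\le g$, $d_0\le n/64$ and $h\le n^2$. Our choice of $d$ also gives
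$$p\le2^{-h}e^{-g^2/(1000n)}\le2^{-h}e^{-\Omega(\sqrt n)} .\tag{10}$$

We use four standard facts about $n\times n$ matrices [16, Chs. III–IV].

- $\|\mathbf M\|_{q,k}$ is the minimum of $\|\mathbf M-\mathbf N\|_q$ over $\mathbf N$ of rank at most $k$.
- $\|\mathbf M\mathbf N\|_q\le\|\mathbf M\|_{\mathsf F}\|\mathbf N\|_{q'}$ when $1/q=1/2+1/q'$.
- $\|\mathbf M\|_q\le n^{1/q-1/q'}\|\mathbf M\|_{q'}$ when $q\le q'$.
- $\|\cdot\|_q^{\min\{q,1\}}$ is subadditive.

**Step 1: a difference identity.** For a fixed wiring, let $\mathbf X_j(\mathbf W)$ be the $j$th block column of $\mathbf C_1(\mathbf I-\mathbf W\mathbf C_2)^{-1}$. Let $\mathbf Y_j(\mathbf W)$ be the $j$th block row of $(\mathbf I-\mathbf C_2\mathbf W)^{-1}\mathbf C_3$. Using $(\mathbf I-\mathbf W'\mathbf C_2)^{-1}\mathbf W'=\mathbf W'(\mathbf I-\mathbf C_2\mathbf W')^{-1}$ in (1) gives
$$\mathbf F(\mathbf W)-\mathbf F(\mathbf W')=\sum_j\mathbf X_j(\mathbf W)\,(\mathbf W_j-\mathbf W_j')\,\mathbf Y_j(\mathbf W').\tag{11}$$

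**Step 2: a set of comparable outcomes.** Take $\mathbf A=\mathbf U\boldsymbol\Sigma\mathbf V^\top$, with $\mathbf V$ fixed and $\mathbf U$ uniform among $n\times r$ matrices with orthonormal columns. Draw an independent standard Gaussian matrix $\mathbf Z_{j,\tau}$ for every crossbar and round, whether or not it is used. An *outcome* $\omega$ consists of $\mathbf U$ and these matrices.

Let $\tau_j$ be the last round in which crossbar $j$ is written. Put $\epsilon^2=\mathcal E/\sigma_b^2$, which we may assume finite. By Markov's inequality and (G2), with probability at least $3/4-o(1)$,
$$\|\mathbf F-\mathbf A\|_{\mathsf F}\le2\epsilon,\qquad\|\mathbf Z_{j,\tau}\|\le3\sqrt n\quad\text{for all }j,\tau.\tag{12}$$

We next restrict the possible scales of the matrices $\mathbf Y_j$. For each wiring, let $f_0=\det(\mathbf I-\mathbf C_2\mathbf W)$. Let $f_{j,i}$ be the sum of the squared $i\times i$ minors of $f_0\mathbf Y_j$, with $f_{j,0}=1$. These are polynomials of degree at most $n^3$, and
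$$\prod_{l\le i}s_l(f_0\mathbf Y_j)^2\le f_{j,i}\le2^n\prod_{l\le i}s_l(f_0\mathbf Y_j)^2 .\tag{13}$$
We claim that, with probability $1-o(1)$, every one of these polynomials that is not identically zero satisfies
$$\big|\ln\big(|f(\mathbf W)|/\|f\|_{L^2}\big)\big|\le n^8 .\tag{14}$$

To see this, record the value written to each crossbar in each round, recording $\mathbf Z_{j,\tau}$ if there was no write. Suppose first that this record were standard Gaussian. By (G3) and Markov's inequality, (14) would hold for all wirings and all $T^J$ choices of last rounds, except with probability $e^{-n^4}$.

Given $\mathbf U$, the chain rule and (2) bound the relative entropy of the actual record from the standard Gaussian by $T\gamma n^2/2\le Tn^3$. By data processing, the actual failure probability is at most $(Tn^3+\ln2)/n^4=o(1)$. This proves the claim.

Given the wiring, (13) and (14) show that each $s_i(\mathbf Y_j)$ either vanishes identically or has its logarithm in a fixed interval of length $\mathcal O(n^8)$. The same holds for $\|\mathbf Y_j\|_{q_\tau,d_\tau}$, which is within a factor $n^{T/2}$ of $s_{d_\tau+1}(\mathbf Y_j)$.

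Classify the outcomes satisfying (12) and (14) by their wiring, their last rounds $\tau_j$, and the dyadic scales of $\|\mathbf Y_j\|_{q_{\tau_j},d_{\tau_j}}$. There are at most $2^hn^{9J}$ classes. By (10) and $J\le n^{1/4}$, some class $\mathcal S$ has
$$\Pr[\mathcal S]\ge2^{-h-1}n^{-9J}>2Jp .\tag{15}$$
On $\mathcal S$, the wiring and all $\tau_j$ are fixed, and there are constants $\nu_j\ge0$ with
$$\nu_j\le\|\mathbf Y_j\|_{q_{\tau_j},d_{\tau_j}}\le2\nu_j .\tag{16}$$
Relabel the crossbars so that $\tau_1\le\dots\le\tau_J$, and put $\tau_0=0$.

**Step 3: sensitivities.** For $\omega\in\mathcal S$, define orthogonal projectors backwards, starting with $\boldsymbol\Pi_J=\mathbf I$. Given $\boldsymbol\Pi_j$, put
$$\mu_j=s_{4g}(\boldsymbol\Pi_j\mathbf X_j).$$
Let $\boldsymbol\Pi_{j-1}$ project onto the part of the range of $\boldsymbol\Pi_j$ orthogonal to the first $4g$ left singular vectors of $\boldsymbol\Pi_j\mathbf X_j$. Let the rows of $\mathbf Q_j$ be the corresponding right singular vectors. Make these choices measurably. Then
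$$\|\boldsymbol\Pi_j\mathbf X_l\|\le\mu_l\quad(l>j),\qquad\mathbf X_j^\top\boldsymbol\Pi_j\mathbf X_j\succeq\mu_j^2\mathbf Q_j^\top\mathbf Q_j,\tag{17}$$
and $\boldsymbol\Pi_0$ has corank at most $4gJ\le n/8$. Define
$$a_j=\sqrt n\,\mu_j\nu_j\,\Gamma^{\tau_j-T},\qquad\bar a_\tau=\max\big(\{\epsilon\}\cup\{a_l:\tau_l>\tau\}\big).$$

Take $\omega,\omega'\in\mathcal S$, with primes marking quantities at $\omega'$. For $0\le j\le J$ and $\tau=\tau_j$, we claim that
$$\Big\|\boldsymbol\Pi_j\Big(\mathbf A-\mathbf A'-\sum_{l\ge1:\,\tau_l\le\tau}\mathbf X_l(\mathbf W_l-\mathbf W_l')\mathbf Y_l'\Big)\Big\|_{q_\tau,\,Jd_{\tau+1}}\le K\,\Gamma^{T-\tau}\,\bar a_\tau,\tag{18}$$
where $K=16(J+1)^{(T+1)/2}$.

By (11), the expression in the inner parentheses equals
$$\big[(\mathbf A-\mathbf F)-(\mathbf A'-\mathbf F')\big]+\sum_{l:\,\tau_l>\tau}\mathbf X_l(\mathbf W_l-\mathbf W_l')\mathbf Y_l' .$$
The first term has $q_\tau$-norm at most $4\epsilon n^{(T-\tau)/2}\le4\epsilon\Gamma^{T-\tau}$.

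In every other term, remove the first $d_{\tau_l}$ singular components of $\mathbf Y_l'$. This changes the sum by a matrix of rank at most $Jd_{\tau+1}$. By (2) and (12), $\|\mathbf W_l-\mathbf W_l'\|_{\mathsf F}\le8\sqrt\gamma\,n$. After multiplication by $\boldsymbol\Pi_j$, the remainder of term $l$ therefore has $q_\tau$-norm at most
$$\mu_l\cdot8\sqrt\gamma\,n\cdot n^{(\tau_l-\tau-1)/2}\cdot2\nu_l\le16\,\Gamma^{T-\tau}a_l,$$
by (16) and (17). Subadditivity over at most $J+1$ terms proves (18).

**Step 4: comparing two noise realizations.** For $1\le j\le J$, let $\mathcal V_j\subset\mathcal S$ be the set on which
$$a_j>K\kappa^{-T/2}\,\bar a_{\tau_j}.$$
We show that $\Pr[\mathcal V_j]\le2p$. Suppose otherwise, and write $\tau=\tau_j$. By Fubini's theorem, we can fix all coordinates except $\mathbf Z_{j,\tau}$ so that the resulting section $\Omega$ of $\mathcal V_j$ has measure greater than $2p$.

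Apply Lemma 3 to $\mathbf Q_j$ and $\mathbf Y_j$ on this section, with exponent $q_\tau$ and tail indices $Jd_{\tau+1}$ and $d_\tau$. It gives outcomes $\omega,\omega'\in\mathcal V_j$ that differ only in the values $\mathbf Z,\mathbf Z'$ of $\mathbf Z_{j,\tau}$.

The programmer makes identical decisions in both outcomes through round $\tau$, and the last rounds agree. Hence $\mathbf A=\mathbf A'$ and $\mathbf W_j-\mathbf W_j'=\mathbf Z-\mathbf Z'$. Also $\mathbf W_l=\mathbf W_l'$ for every other $l$ with $\tau_l\le\tau$. By (16), (17) and Lemma 3, the left side of (18) is at least
$$\mu_j\,\kappa^{1/q_\tau}\sqrt n\,\nu_j\ge\kappa^{T/2}\,\Gamma^{T-\tau}a_j .$$
This contradicts $\omega\in\mathcal V_j$.

By (15), we can now fix $\omega\in\mathcal S$ outside every $\mathcal V_j$. At this outcome, $\bar a_T=\epsilon$ and $\bar a_{\tau-1}\le K\kappa^{-T/2}\bar a_\tau$. Therefore
$$\bar a_0\le K^T\kappa^{-T^2/2}\,\epsilon .\tag{19}$$

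**Step 5: comparing two target matrices.** Put $k=\min\{r,\lfloor n/8\rfloor\}$. Let $\mathbf U_k,\boldsymbol\Sigma_k,\mathbf V_k$ contain the first $k$ singular components at $\omega$. Let $\boldsymbol\Pi$ project onto the part of the range of $\boldsymbol\Pi_0$ orthogonal to the columns of $\mathbf U_k$. Its rank is at least $3n/4$.

In a fresh outcome, $\mathbf U_k'$ is distributed as $\mathbf N(\mathbf N^\top\mathbf N)^{-1/2}$, where $\mathbf N$ is standard Gaussian of size $n\times k$. By (G2), the event
$$s_{\min}(\boldsymbol\Pi\mathbf N)\ge0.4\sqrt n,\qquad\|\mathbf N\|\le1.5\sqrt n$$
has probability at least $1/2$. By (G1), $\mathbf N$ lies within Frobenius distance $0.1\sqrt{(d+1)n}$ of this event, except with probability $e^{-(d+1)n/200}\le p$.

A perturbation of that size has operator norm at most $0.1\sqrt n$ on a subspace of codimension at most $d$. On that subspace, $\|\boldsymbol\Pi\mathbf Nx\|\ge\frac{0.3}{1.6}\|\mathbf Nx\|$. By (15), there is thus an $\omega'\in\mathcal S$ for which at most $d$ singular values of $\boldsymbol\Pi\mathbf U_k'$ are below $1/6$.

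Since $\boldsymbol\Pi(\mathbf A'-\mathbf A)\mathbf V_k=\boldsymbol\Pi\mathbf U_k'\boldsymbol\Sigma_k$, the min–max principle gives
$$s_i\big(\boldsymbol\Pi_0(\mathbf A-\mathbf A')\big)\ge\sigma_{i+d}/6\qquad(i+d\le k).$$
We have $d+Jd_1\le d_0\le D$, and either $k=r$ or $k-d_0\ge n/10$. Consequently,
$$\|\boldsymbol\Pi_0(\mathbf A-\mathbf A')\|_{q_0,Jd_1}\ge\frac16\Big(\sum_{d_0<i\le k}\sigma_i^{q_0}\Big)^{1/q_0}\ge\frac{10^{-1/q_0}}6\|\mathbf A\|_{q_0,D}.$$
By (18) with $j=0$ and (19), the left side is at most $K^{T+1}\kappa^{-T^2/2}\Gamma^T\epsilon$. Squaring proves (9), because
$$K^{2(T+1)}\kappa^{-T^2}=\mathcal O_T\big(J^{(T+1)^2+5T^2}\big)=\mathcal O_T\big(J^{9T^2}\big).\qquad∎$$

The proof uses only that the error is small with probability $3/4$. The bound therefore does not rest on rare, nearly singular feedback loops.

For $r$ equal singular values, $h=0$ and fixed $J\ge2T$, Theorems 1 and 4 give optimal relative error $\Theta((r/(\gamma n))^T)$. At full rank this is $\Theta(\gamma^{-T})$. In our model, the geometric convergence of residual programming is thus optimal up to constants for each fixed number of rounds.

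## 5. Asymptotic Analysis for the Harmonic Singular-Value Profile

### 5.1. Asymptotic error analysis

We return to the class of [1], with $\sigma_i=\lambda/i$ for $i\le r$. We take $\lambda=\Theta(n)$, the largest order allowed there.

**Proposition 5.** *Fix $T\ge1$, $J\ge2T$, $\gamma\ge1$, $\sigma_b>0$ and $0\le\alpha'<\alpha\le1$. Let $r=\Theta(n^\alpha)$, $\lambda=\Theta(n)$ and $0\le h\le n^{1+\alpha'}$. The optimal error over the schemes of Section 2 satisfies*
$$\mathcal E_{\min}=\begin{cases}\Theta(n\ln^2n),&T=1,\\[2pt]\Theta\big(n^{1-(T-1)(1-\alpha)}\big),&T\ge2.\end{cases}$$
*These orders are attained with at most $n^2$ memristors and no calibration bits. Allowing $J=n^{o(1)}$ crossbars lowers the optimum by at most a factor $n^{o(1)}$.*

*Proof.* For $J=n^{o(1)}$, the index in Theorem 4 satisfies $D\le n^{\alpha'+o(1)}$. For such $D$, including $D=0$, comparison with an integral gives
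$$\Big(\sum_{D<i\le r}\sigma_i^{2/(T+1)}\Big)^{T+1}=\begin{cases}\Theta(\lambda^2\ln^2n),&T=1,\\ \Theta(\lambda^2r^{T-1}),&T\ge2.\end{cases}$$
Substitution in (9) proves the lower bounds. Substitution in (6) and (7) proves the upper bounds within the memristor budget. ∎

Without read-back, the exponent $\max\{3/2,2-\alpha\}$ of [1] can therefore be lowered to $1$, and no further in this model. Each read-back lowers the optimal exponent by exactly $1-\alpha$.

### 5.2. A numerical example

Take $n=100$, $r=16$ and $\sigma_e^2=0.05$, as in [1], and set $\rho=1$. The table evaluates (5) with the allocation (3). Relative error means $\mathcal E/(\sigma_b^2\|\mathbf A\|_{\mathsf F}^2)$. The baseline is one crossbar scaled to use the full magnitude budget.

| Scheme | Memristors | Relative error |
|---|---|---|
| Baseline | 10,000 | $5.0\times10^{-2}$ |
| $T=1$ | 3,200 | $2.9\times10^{-2}$ |
| $T=2$ | 6,400 | $2.8\times10^{-3}$ |
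| $T=3$ | 9,600 | $5.4\times10^{-4}$ |

One read-back reduces the error about tenfold at this size. The table illustrates only the upper bound, since Theorem 4 is asymptotic and its constants have not been optimized.
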